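# Limits of Online Learning to Cache and Recommend When Preferences Change File by File

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station can raise its cache hit rate through recommendation once it has learned the probability transition matrix (PTM), whose $j$th column is the request distribution induced by recommending file $j$. Krishnendu, Bharath and Bhatia studied a fixed PTM and suggested that their approach extends to non-stationary requests. We determine how well any such extension can perform under abrupt changes. Consider a cache of size $c$, lists of size $r$, a catalog of $F\ge5\max\{c,r\}$ files, and $N$ requests per recommendation, each traceable to it. Suppose that the columns change at most $L\ge2$ times in total, with $L$ known. For long horizons $T$, the minimax dynamic regret is, up to logarithmic factors,
$$\sqrt{FT\Big(L+\frac{c+r+L\sqrt c}{N}\Big)}.$$
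The cost of the changes thus grows only as the fourth root of the cache size. For $N=r=1$ and $L\ge\sqrt c$, this beats restarting at the true change times by a factor $c^{1/4}$, up to logarithms. The upper bound is attained by a deterministic policy that solves one bilinear program per slot. For $M$ stations with a common PTM and long horizons, the optimal average regret falls as $1/\sqrt M$, up to logarithms. It remains $\Omega(\sqrt{FLT})$ if all stations recommend the same list.

## I. Introduction

Edge caching reduces delay and backhaul traffic when requests can be predicted, and recommendation helps by steering requests towards cached files [2]. Krishnendu, Bharath and Bhatia [1] describe this influence by an unknown PTM, and learn it while caching and recommending. They derive approximate regret bounds of order $T^{2/3}\sqrt{\log T}$ for genie aided point estimation and $\sqrt T$ for Bayesian estimation. They also combine the estimates of several small base stations (sBSs) at a macro base station (MBS). Their PTM is fixed, and a footnote suggests that ideas from the later part of the paper can handle non-stationary requests. Other regret analyses of caching also assume fixed preferences [3] or compare with a fixed cache [4].

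Non-stationarity has been studied extensively for bandits. With $F$ arms and $L$ changes, the optimal regret is about $\sqrt{FLT}$ [5]–[7], and the $\sqrt{LT}$ scaling extends to combinatorial semi-bandits [8], [9]. The reduction of Wei and Luo [10] multiplies the regret bound of a suitable stationary algorithm by about $\sqrt L$. For the PTM model with $N=1$, a guarantee of that form is at best of order $\sqrt{(c+r)FLT}$, up to logarithms. Restarts of individual arms are studied in [11], [12]. Recent work treats detection and restart in many bandit models [13], and classes of arms that change at different rates [14].

The PTM model has a feature that these guarantees do not exploit. Each recommendation carries a whole request distribution, and the best cache depends on that distribution. Learning this cache takes about $c$ requests, but checking whether a known distribution has changed takes about $\sqrt c$. Every column must be checked repeatedly, whereas only the changed columns must be relearned. We show that this difference determines the regret. For $F\ge5\max\{c,r\}$, a known change budget $L\ge2$ and long horizons, our results are as follows.

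- Every policy has worst-case regret $\Omega\big(\sqrt{FLT(1+\sqrt c/N)}\big)$ under $L$ single-column changes.
- When requests can be traced to recommendations, point estimation with a change test and an exploration bonus attains the rate in the abstract. This rate is optimal up to logarithmic factors. No minimum size or spacing of the changes is assumed.
- For $r=1$, we find the optimal rate when each change affects up to $k$ columns. Its order is the same for all $k\le F/\sqrt c$.
- For $M$ sBSs with a common PTM, cooperation divides these rates by $\sqrt M$. Pooling estimates while using one common list cannot go below order $\sqrt{FLT}$.

To our knowledge, the $c^{1/4}$ rate is new. Several of the tools are not. Hiding a change in an unobserved block of time is due to Garivier and Moulines [6], and we combine it with the birthday argument of distribution testing. Our test uses collision statistics [15], [16] and a weighted form of flattening [17], applied to all pairs of windows as in [7]. Bonuses for actions that have not been tried recently go back to Sutton [18]. The stationary lower bound adapts the argument of [5] and moment matching [19], [20].

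*Notation:* $[F]=\{1,\dots,F\}$, $x(S)=\sum_{i\in S}x_i$ and $\|x\|_{(c)}=\max_{|S|\le c}|x(S)|$. Logarithms are natural, TV is total variation distance, and $C$ is an absolute constant that may vary between uses.

## II. System Model and Problem Statement

Let $c,r,N$ be positive integers, and assume throughout that $F\ge5\max\{c,r\}$. As in [1], a strategy is a pair of caching and recommendation probabilities in
$$\mathcal C_{c,r}=\{(u,v)\in[0,1]^{2\times F}: u^\top\mathbf 1\le c,\ v^\top\mathbf 1\le r\}.$$
The PTM in slot $t$ is $\mathbf P_t$, and its columns $p_{t,j}$ are distributions on $[F]$. The sequence $\mathbf P_1,\dots,\mathbf P_T$ is unknown and fixed in advance.

In slot $t$, the sBS chooses $(u_t,v_t)$, possibly at random, and draws a list $R_t$ containing each $j$ with probability $v_{t,j}$. For each $j\in R_t$, it observes $N$ independent requests from $p_{t,j}$, tagged with $j$. This is the sampling model used in the analysis of [1, Appendix B]. Our upper bounds need the tags when $r>1$. Our lower bounds also hold without them.

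**Definition 1 (Dynamic regret).** The regret after $T$ slots is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{(u,v)\in\mathcal C_{c,r}}u^\top\mathbf P_tv-u_t^\top\mathbf P_tv_t\Big).$$

For a fixed PTM, this is the regret of [1].

**Definition 2 (Change budget).** Column $j$ *changes at* $t\ge2$ if $p_{t,j}\ne p_{t-1,j}$. Let $k_t$ be the number of columns changing at $t$, with $k_1=0$, and put
$$\Lambda=\sum_tk_t,\qquad\Lambda_r=\sum_t\min\{k_t,r\}.$$
For $1\le k\le F$, the class $\mathcal P(L,k)$ contains the sequences with $k_t\le k$ for all $t$ and $k_t>0$ for at most $L$ slots. The minimax value of $\mathbb E\,\mathrm{Reg}_T$ over this class is $\mathrm{Reg}^*_T(L,k)$.

We ask two questions: (i) how small can this regret be, and (ii) how much can neighboring sBSs reduce it? The answers involve $s=\min\{k,r\}$ and
$$\Phi=FL\Big(1+\frac{\sqrt c}{N}\Big)+\frac{(c+r)F}{N}+\frac{ckL}{N}.\tag{1}$$
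The three terms account for checking the columns, learning them initially, and relearning them.

## III. Caching and Recommendation With a Changing PTM: Single sBS Scenario

Set
$$\ell=\lceil\log(2FNT)\rceil,\quad h=64\ell,\quad m_{\rm p}=\lceil16c\ell/N\rceil,\quad\kappa=1+2560h\sqrt c/N.$$
The policy has parameters $\gamma,\eta>0$ and three components.

- **Point estimation in runs.** The recommendations of each file $j$ are divided into consecutive *runs*. The first $m_{\rm p}$ recommendations of a run form its *pilot*, and the rest form its *main part*. At the start of slot $t$, let $m_{t,j}$ be the number of recommendations in the current main part. Let $\hat p_{t,j}$ be the empirical distribution of their requests, taken to be uniform if $m_{t,j}=0$. These vectors are the columns of $\hat{\mathbf P}_t$.

- **Change test.** If $\tilde p$ is the empirical distribution of the pilot, put $w_i=\tilde p_i+1/c$ and $\langle x,y\rangle_w=\sum_ix_iy_i/w_i$, with norm $\|\cdot\|_w$. A *window* $I$ of integer size $n\ge6\sqrt c$ consists of $2hn$ consecutive requests of the main part, starting with the first request of some recommendation. Split it into $2h$ batches of $n$ requests, with empirical distributions $f_1,\dots,f_{2h}$. For a window $I$, and for a disjoint window $I'$ of the same size, define
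$$Y(I)=\operatorname*{median}_{a\le h}\langle f_{2a-1},f_{2a}\rangle_w,\qquad Z(I,I')=\operatorname*{median}_{a\le h}\langle f_{2a-1}-f'_{2a-1},\,f_{2a}-f'_{2a}\rangle_w.$$
The run ends as soon as some $Y(I)>5$ or some $Z(I,I')>20\sqrt c/n$.

- **Bonus.** Let $n_j(\tau,t)$ count the recommendations of $j$ in slots $\tau,\dots,t-1$. With $\gamma/0=\infty$, define
$$G_{t,j}=\max_{1\le\tau\le t}\frac{t-\tau+1}{1+n_j(\tau,t)},\qquad b_{t,j}=\min\Big\{1,\frac{\gamma}{m_{t,j}}\Big\}+\frac{\kappa G_{t,j}}{\eta}.\tag{2}$$
Thus $G_{t,j}$ is large if $j$ has rarely been recommended over some recent period.

**Algorithm 1** (one sBS). For $t=1,\dots,T$:

1. Compute $\hat{\mathbf P}_t$ and the bonuses (2).
2. Choose 0–1 vectors $(u_t,v_t)$ maximizing $u^\top\hat{\mathbf P}_tv+b_t^\top v$ over $\mathcal C_{c,r}$.
3. Cache and recommend accordingly, and observe the requests.
4. Test each recommended column. If its run ends, start a new run for that column alone.

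Step 2 is the bilinear program of [1] for the matrix $\hat{\mathbf P}_t+\mathbf 1b_t^\top/c$. As in [1], we assume that it is solved exactly. The other steps take time polynomial in $F$, $N$ and $T$.

### A. Theoretical Guarantees

**Theorem III.1.** For every sequence of PTMs, with probability at least $1-1/(FT)$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le2(F+\Lambda)(m_{\rm p}+1+\gamma\ell)+\frac{(c+r)\ell T}{N\gamma}+\frac{2\kappa\ell FT}{\eta}+2\eta\ell\Lambda_r.\tag{3}$$

*Proof:* See Appendix A.

**Remark:** The first two terms pay for learning. The last two pay for checking the columns and for changes not yet detected. They depend on the cache size only through the $\sqrt c$ in $\kappa$. The proof does not require every change to be detected.

### B. Lower Bounds and the Minimax Regret

We first show that the cost of checking is unavoidable.

**Theorem III.2.** If $L\ge2$ and $T\ge72FL(1+\sqrt c/N)$, then
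$$\mathrm{Reg}^*_T(L,1)\ge\frac1{2000}\sqrt{FLT\Big(1+\frac{\sqrt c}{N}\Big)}.$$

*Proof:* See Appendix B.

Next we bound the cost of learning. A *genie aided restart policy* is told the slots at which changes occur, and retains nothing from before the latest one.

**Theorem III.3.** (a) If $T\ge(c+r)F/N$, every policy has expected regret at least $\sqrt{(c+r)FT/N}\,/(C\log2c)$ on some fixed PTM.

(b) If $L\ge1$ and $T\ge L\lceil(c+r)F/N\rceil$, every genie aided restart policy has expected regret at least $\sqrt{(c+r)FLT/N}\,/(C\log2c)$ on some sequence in $\mathcal P(L,1)$.

*Proof:* See Appendix C.

Part (a) shows that the $\sqrt T$ scaling reported in [1] cannot be improved in the worst case. The following is our main result.

**Theorem III.4.** If $L\ge2$ and $T\ge72\Phi$, then
$$\frac{\sqrt{\Phi T}}{C\log2c}\le\mathrm{Reg}^*_T(L,k)\le C\ell^{3/2}\sqrt{s\,\Phi T}.$$
The bounds for $k=1$ also hold for the larger class of all sequences with $\Lambda\le L$.

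*Proof:* See Appendix D.

**Remark:** The bounds match up to logarithmic factors if $k=1$ or $r=1$. For $k=1$, the last term of (1) is at most the first, which gives the rate in the abstract. For $N=r=1$, the rates are as follows, with logarithms omitted.

| Columns per change | Minimax regret |
|---|---|
| $k\le F/\sqrt c$ | $\sqrt{cFT}+c^{1/4}\sqrt{FLT}$ |
| $F/\sqrt c\le k\le F$ | $\sqrt{cFT}+\sqrt{ckLT}$ |

In the first row, up to $\sqrt c$ changes leave the stationary order intact. For $L\ge\sqrt c$, that row improves on genie aided restarts by $c^{1/4}$. The familiar factor $\sqrt L$ over the stationary regret reappears when $k$ is of order $F$.

## IV. Caching and Recommendation With Multiple sBSs

Suppose that $M$ sBSs share the sequence $(\mathbf P_t)$. The MBS assigns a strategy to each of them, and their lists and requests are then drawn independently. It receives all observations at the end of each slot. Let $\overline{\mathrm{Reg}}{}^*_T(L,k)$ be the minimax expected regret averaged over the sBSs. A *common list policy* assigns the same 0–1 vector $v_t$ to all sBSs.

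**Theorem IV.1.** If $L\ge2$ and $T\ge72M\Phi$, then
$$\frac{1}{C\log2c}\sqrt{\frac{\Phi T}{M}}\le\overline{\mathrm{Reg}}{}^*_T(L,k)\le C\log^{3/2}(2FNMT)\sqrt{\frac{s\,\Phi T}{M}}.$$
Moreover, every common list policy has expected average regret at least $\sqrt{FLT}/2000$ on some sequence in $\mathcal P(L,1)$.

*Proof:* See Appendix E.

**Remark:** For two sBSs with equal PTMs, [1] recommends averaging the estimates with equal weights. Equal weights give all sBSs the same matrix, and hence a common list if they select the same maximizing vertex. Under changes, any such scheme has worst-case regret $\Omega(\sqrt{FLT})$, however it estimates or forgets. To keep gaining from more sBSs, the MBS must have them check different files.

## V. Conclusion

For a known budget of column changes, tagged requests and long horizons, we determined the minimax regret of joint caching and recommendation up to logarithmic factors. The cost of change is governed by the $\sqrt c$ requests needed to test a column. When both $k$ and $r$ are large, our bounds for $\mathcal P(L,k)$ differ by a further factor $\sqrt{\min\{k,r\}}$. Closing this gap, adapting to an unknown budget and treating gradual drift remain open. We have not optimized the constants or run simulations.

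## Appendix A: Proof of Theorem III.1

A *segment* of a column is a maximal interval of slots on which it is constant. A pilot or window is *pure* if all its requests come from one segment. For $m_{t,j}\ge1$, let $\bar p_{t,j}$ be the average of $p_{\tau,j}$ over the recommendations used in $\hat p_{t,j}$. Put $\beta=2(c+r)\ell/N$, and note that $1+\log T\le\ell$.

**Lemma 1.** Under any adaptive choice of lists, the following hold simultaneously with probability at least $1-1/(FT)$.

(i) Every completed pure pilot with law $p$ has $\|p\|_w^2\le2$.

(ii) Every pure window $I$ of size $n$ and law $p$, and every disjoint pure window $I'$ of the same run with size $n$ and law $p'$, satisfy
$$\big|Y(I)-\|p\|_w^2\big|\le\tfrac12\|p\|_w^2+\frac{6\sqrt c}{n}\|p\|_w,$$
$$\big|Z(I,I')-\|p-p'\|_w^2\big|\le\tfrac12\|p-p'\|_w^2+\frac{6\sqrt c}{n}\|p+p'\|_w.$$

(iii) For every $t$ and every set $J$ of at most $r$ columns with $m_{t,j}\ge1$,
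$$\Big\|\sum_{j\in J}(\hat p_{t,j}-\bar p_{t,j})\Big\|_{(c)}\le\Big(\beta\sum_{j\in J}\frac1{m_{t,j}}\Big)^{1/2}.$$

*Proof.* For each column and segment, draw an infinite i.i.d. stack of requests in advance, and reveal it in order.

(i) A pure pilot is specified by a column, a segment and an offset in the stack, so there are at most $FT^2$ possibilities. If $p_i>2/c$, the Chernoff bound gives
$$\Pr\{\tilde p_i<p_i/2\}\le e^{-Nm_{\rm p}p_i/8}\le e^{-4\ell}.$$
If $p_i\le2/c$, then $p_i\le2w_i$ automatically. Hence, except with probability $F^2T^2e^{-4\ell}$, every pure pilot has $p_i\le2w_i$ for all $i$. This implies (i).

(ii) Fix $j$ and $\tau$, and condition on a history in which a pilot of $j$ ends in slot $\tau$. Then $w$ is fixed, and the unrevealed parts of the stacks are independent i.i.d. sequences. Fix the positions of the windows in these parts.

Rescale coordinate $i$ by $w_i^{-1/2}$. Each term in a median is then the inner product of two i.i.d. vectors, with mean $x$ and covariance $\Sigma\preceq\operatorname{diag}(\pi_i/(nw_i))$. For $Y$, $x$ is the rescaled $p$ and $\pi=p$. For $Z$, $x$ is the rescaled $p-p'$ and $\pi=p+p'$. Since $w_i\ge1/c$, the Frobenius norm of $\Sigma$ is at most $\omega=\sqrt c\|\pi\|_w/n$.

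The inner product has mean $\|x\|^2$ and variance
$$2x^\top\Sigma x+\operatorname{tr}\Sigma^2\le2\omega\|x\|^2+\omega^2.$$
By Chebyshev's inequality, with probability at least $3/4$ its error is at most
$$2\sqrt{2\omega}\,\|x\|+2\omega\le\tfrac12\|x\|^2+6\omega.$$
By Hoeffding's inequality, the median violates this bound with probability at most $e^{-h/8}=e^{-8\ell}$. There are at most $2FNT^6$ choices of $j$, $\tau$, $n$, segments and offsets.

(iii) Fix $S$ with $|S|\le c$, the set $J$, and a starting slot $\tau_j$ and count $m_j$ for each $j\in J$. Consider the requests from the first $m_j$ recommendations of $j$ from slot $\tau_j$ on. Sum their centered indicators of $S$ with weights $1/(Nm_j)$, over all $j\in J$.

This sum is a martingale whose predictable squared ranges total at most $\sum_j1/(Nm_j)$. By the Azuma–Hoeffding inequality, its absolute value exceeds the stated bound with probability at most $2e^{-2N\beta}$. There are at most $(F+1)^c(1+FT^2)^r\le e^{(c+2r)\ell}$ choices, so (iii) fails with probability at most $2e^{-5\ell}$.

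The three failure probabilities sum to less than $1/(FT)$. ∎

The next lemma bounds the bias from undetected changes in terms of
$$H_{t,j}=\sum_{\tau\le t:\ j\text{ changes at }\tau}\frac1{t-\tau+1}.$$

**Lemma 2.** On the event of Lemma 1, there are at most $F+\Lambda$ runs. Moreover, whenever $m_{t,j}\ge1$,
$$\|p_{t,j}-\bar p_{t,j}\|_{(c)}\le2\sqrt{\kappa G_{t,j}H_{t,j}}.$$

*Proof.* In a run contained in one segment, (i), (ii) and $n\ge6\sqrt c$ give $Y\le3+\sqrt2<5$ and $Z\le12\sqrt{2c}/n<20\sqrt c/n$. So every run that ends straddles a change of its column. This proves the first claim.

Now consider the run of $j$ that is current at the start of slot $t$. It has passed all its tests. Suppose that two segments, with laws $p$ and $p'$, contribute $a$ and $a'$ recommendations to its main part. We claim that
$$\|p-p'\|_{(c)}^2\le\frac{\kappa}{1+\min\{a,a'\}}.\tag{4}$$
The left side is at most $1$, so we may assume $a,a'\ge1$. Put $x=N\min\{a,a'\}/(2h)$ and $n=\lfloor x\rfloor$. By the choice of $\kappa$, it suffices to bound the left side by $640\sqrt c/x$. This is trivial if $n<6\sqrt c$.

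Otherwise each segment supplies a pure window of size $n$. From $Y\le5$ and (ii), we get $\frac12\|p\|_w^2-\|p\|_w\le5$. Hence $\|p\|_w\le5$, and likewise $\|p'\|_w\le5$. From $Z\le20\sqrt c/n$ and (ii), we then get $\|p-p'\|_w^2\le160\sqrt c/n$. Since $w(S)\le2$ for $|S|\le c$, the Cauchy–Schwarz inequality gives
$$\|p-p'\|_{(c)}^2\le320\sqrt c/n\le640\sqrt c/x.$$
This proves (4).

Let $\tau_0$ be the first slot of the main part, and let $z$ be the number of changes of $j$ in $(\tau_0,t]$. If $z=0$, the bias vanishes. Otherwise let $\tau_1$ be the last of these changes, and let $a_0,\dots,a_z\ge0$ be the contributions of the successive segments. Then $a_z=n_j(\tau_1,t)$ and $m:=\sum_ya_y=n_j(\tau_0,t)$. By (4), Cauchy–Schwarz and $a_y/(1+a_y)\le m/(1+m)$,
$$\begin{aligned}\|p_{t,j}-\bar p_{t,j}\|_{(c)}&\le\sum_{y<z}\frac{a_y}{m}\Big(\sqrt{\frac{\kappa}{1+a_z}}+\sqrt{\frac{\kappa}{1+a_y}}\Big)\\&\le\sqrt{\frac{\kappa}{1+n_j(\tau_1,t)}}+\sqrt{\frac{\kappa z}{1+n_j(\tau_0,t)}}.\end{aligned}\tag{5}$$
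We have $H_{t,j}\ge1/(t-\tau_1+1)$ and $H_{t,j}\ge z/(t-\tau_0+1)$. By the definition of $G_{t,j}$, each of the last two terms is at most $\sqrt{\kappa G_{t,j}H_{t,j}}$. ∎

**Lemma 3.** For every column $j$ and every sequence of lists, $\sum_{t:\,j\in R_t}G_{t,j}\le\ell T$.

*Proof.* Let $j$ be recommended in slots $t_1<t_2<\cdots$. Put $t_0=0$ and $g_i=t_i-t_{i-1}$. For $a\le i$ and $\tau\in(t_{a-1},t_a]$, we have $n_j(\tau,t_i)=i-a$. Therefore
$$G_{t_i,j}=\max_{a\le i}\frac{g_a+\dots+g_i}{i-a+1}\le\sum_{a\le i}\frac{g_a}{i-a+1}.$$
Summing over $i$ gives at most $(1+\log T)\sum_ag_a\le\ell T$. ∎

We now prove the theorem on the event of Lemma 1. Define
$$\xi_t=\frac{\beta}{4\gamma}+\eta\sum_{\tau\le t}\frac{\min\{k_\tau,r\}}{t-\tau+1}.$$
We claim that for all $|S|\le c$ and $|R|\le r$,
$$\Big|\sum_{j\in R}(\hat p_{t,j}-p_{t,j})(S)\Big|\le\sum_{j\in R}b_{t,j}+\xi_t.\tag{6}$$
A column with $m_{t,j}\le\gamma$ has bonus at least $1$, which covers its error. For the remaining columns, apply Lemma 1(iii) and Lemma 2, together with
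$$\sqrt{\beta X}\le\gamma X+\frac{\beta}{4\gamma},\qquad2\sqrt{\kappa GH}\le\frac{\kappa G}{\eta}+\eta H.$$
At most $\min\{k_\tau,r\}$ columns of $R$ change at any $\tau$, so (6) follows.

The optimum in slot $t$ is attained at 0–1 vectors. Apply (6) to an optimal pair and to the chosen pair, and use the maximization in Step 2. The regret in slot $t$ is then at most $2\sum_{j\in R_t}b_{t,j}+2\xi_t$.

Within one run, the terms $\min\{1,\gamma/m_{t,j}\}$ sum to at most $m_{\rm p}+1+\gamma\ell$, and there are at most $F+\Lambda$ runs. By Lemma 3, the other bonus terms sum to at most $\kappa\ell FT/\eta$. Finally, $\sum_t\xi_t\le\beta T/(4\gamma)+\eta\ell\Lambda_r$. Adding these bounds gives (3). ∎

## Appendix B: Proof of Theorem III.2

The *value* $\mathrm{val}(p)$ of a column is the sum of its $c$ largest entries. Every strategy satisfies
$$u^\top\mathbf Pv\le\sum_jv_j\,\mathrm{val}(p_j).\tag{7}$$
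Let $\delta_1$ be the point mass on file $1$, and let $U$ be uniform on $\Pi=\{2,\dots,4c+1\}$.

*The matrices.* The base matrix has $r$ *safe* columns $\frac12\delta_1+\frac12U$, with value $\mu=\frac12+\frac{c-1}{8c}\in[\frac12,\frac58]$. Its other $K=F-r$ columns are *unsafe* and equal $U$, with value $\frac14$. The optimum is $r\mu$. By (7), the regret in a slot is at least $\frac14\sum_{j\text{ unsafe}}v_j$.

A *spike* replaces one unsafe column $j$ by the uniform distribution on $\{1\}\cup S$, where $S$ is a uniformly random $(c-1)$-subset of $\Pi$. Caching these files, and recommending $j$ with $r-1$ safe files, earns $1+(r-1)\mu$. By (7), any strategy earns at most $v_j+(r-v_j)\mu$. The regret in a spike slot is therefore at least $\frac38(1-v_j)$.

*A short look does not reveal a spike.* Put $g=1+\lfloor\sqrt c/(4N)\rfloor$ and $n=N(g-1)\le\sqrt c/4$. Compare $n$ requests from $U$ with $n$ requests from a spike, averaged over $S$. Conditioned on being distinct and in $\Pi$, the two sequences have the same law by symmetry. Under either law, this condition fails with probability at most $(n+\binom n2)/c\le1/16$. Their TV distance is thus at most $1/16$.

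*One epoch.* An epoch consists of $Q+1$ blocks of $W$ slots, where $Q\ge4$ and $W\ge2g$. Choose a block $y\in[Q]$ and an unsafe column $j$ uniformly. Put a spike on $j$ throughout block $y$, and use the base matrix elsewhere.

Condition on the history before the epoch. Let $N_{y,j}$ count the recommendations of $j$ in block $y$. Write $\mathbb E_0$ for expectation when the epoch has no spike, and put $x_y=\mathbb E_0\sum_{j\text{ unsafe}}N_{y,j}$.

Given $(y,j)$, the expected regret before block $y$ is at least $\frac14\sum_{y'<y}x_{y'}$. The event $\{N_{y,j}<g\}$ depends on the requests triggered by $j$ in block $y$ only through the first $n$ of them. By the TV bound and Markov's inequality, its probability under the spike is at least $\frac{15}{16}-\mathbb E_0N_{y,j}/g$. The expected regret in block $y$ is at least $\frac38\mathbb E(W-N_{y,j})$. If $x_y\le Kg/2$, its average over $j$ is therefore at least
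$$\frac38\cdot\frac W2\cdot\frac7{16}\ge\frac W{13}.$$

If at least half of the $Q$ blocks have $x_y\le Kg/2$, the expected regret of the epoch is at least $W/26$. Otherwise $z>Q/2$ blocks have $x_y>Kg/2$, and the expected regret before the spike is at least
$$\frac1Q\cdot\frac{Kg}{8}\binom z2\ge\frac{KgQ}{128}.$$

*Choice of parameters.* Use $B=\lfloor L/2\rfloor$ independent epochs, followed by the base matrix. Each epoch causes at most two single-column changes. Its last block has no spike, so changes from different epochs never coincide. The sequence is therefore in $\mathcal P(L,1)$.

Let $W$ be any integer in $[\sqrt{FgT/B},\,2\sqrt{FgT/B}]$, and put $Q=\lfloor T/(BW)\rfloor-1$. Since $T\ge144FgB$, we have $W\ge2g$ and $Q\ge\frac13\sqrt{T/(FgB)}\ge4$. As $K\ge4F/5$, the total expected regret is at least
$$B\min\Big\{\frac W{26},\frac{KgQ}{128}\Big\}\ge\frac{\sqrt{FgBT}}{480}.$$
The bounds $B\ge L/3$ and $g\ge(1+\sqrt c/N)/5$ finish the proof. ∎

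## Appendix C: Proof of Theorem III.3

Take $\rho\le r$ disjoint groups of $K\ge4$ columns. In each group, draw one uniformly chosen *planted* column from a prior $\nu_1$ and the others from a prior $\nu_0$, all independently. Columns outside the groups are fixed.

**Lemma 4.** Hold this matrix for $W$ slots, and suppose that the following hold for some $\mu\ge\Delta>0$.

(i) In every realization, the planted columns and $r-\rho$ fixed columns share a best cache and have values at least $\mu$. All other columns have values at most $\mu-\Delta$.

(ii) The laws of $N\lfloor2W/K\rfloor$ requests from one column drawn from $\nu_0$ or from $\nu_1$ are within TV distance $1/4$.

Then every policy has expected regret at least $\rho\Delta W/16$.

*Proof.* Let $R^*$ be the set of $r$ columns in (i). Put $X=\sum_{j\in R^*}(1-v_j)$ and $X'=\sum_{j\notin R^*}v_j$, so that $X'\le X$. By (7), the regret in a slot is at least
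$$\mu X-(\mu-\Delta)X'\ge\Delta X\ge\Delta(X+X')/2.$$
Let $N_j$ count the recommendations of $j$. It suffices to show that each group, with planted column $j^*$, satisfies
$$\mathbb E\Big[W-N_{j^*}+\sum_{j\ne j^*\text{ in the group}}N_j\Big]\ge W/8.\tag{8}$$

List the recommendations from the group chronologically, breaking ties by index, and keep at most the first $W$. Let $E_j$ be the event that $j$ appears at most $n_0=\lfloor2W/K\rfloor$ times in this list. On every trajectory, at most $W/(n_0+1)<K/2$ of these events fail. Their average probability is thus at least $1/2$ when the whole group is drawn from $\nu_0$.

The event $E_j$ depends on the requests triggered by $j$ only through the first $Nn_0$. By (ii), $\Pr(E_{j^*})\ge1/4$. On $E_{j^*}$, either $N_{j^*}\le n_0$, or the list contains at least $W-n_0$ other entries. The bracket in (8) is then at least $W-n_0\ge W/2$. It is always nonnegative, so (8) follows. ∎

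In both constructions below, unspecified columns equal $U$, and there is at least one such column.

*Dependence on $r$.* Take $\rho=r$ and $K=\lfloor(F-1)/r\rfloor\ge4F/(5r)$, and assume $W\ge F/N$. Let $\nu_0$ and $\nu_1$ be concentrated on $\frac12\delta_1+\frac12U$ and $\frac{1+\epsilon}2\delta_1+\frac{1-\epsilon}2U$, where $\epsilon^2=K/(16NW)$.

Condition (i) holds with $\Delta=3\epsilon/8$. The relative entropy per request is at most $\epsilon^2$, so Pinsker's inequality gives (ii). Hence
$$\mathbb E\,\mathrm{Reg}_W\ge C^{-1}\sqrt{rFW/N}.\tag{9}$$

*Dependence on $c$.* We use the following fact, which is [20, Lemma 1] combined with Bernstein's estimate for polynomial approximation of $|x|$, quoted there. For every even $q\ge2$, there are probability measures $\alpha_0,\alpha_1$ on $[-1,1]$ with equal moments up to order $q$ such that
$$\zeta:=\int|x|\,d\alpha_1-\int|x|\,d\alpha_0\ge\frac1{Cq}.$$

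Assume $c\ge c_0$ for a large absolute constant $c_0$. Take $\rho=1$, $4\le K\le F-r$ and $W\ge cK/N$, and let $r-1$ fixed columns equal $\delta_1$. Put $d=c-1$ and $\epsilon^2=dK/(4NW)$. Let $q$ be the least even integer with $2^q\ge8d$.

For $\theta\in[-1,1]^d$, let $p_\theta$ put mass $\frac12$ on file $1$ and masses $(1\pm\epsilon\theta_i)/(4d)$ on the pair of files $2i,2i+1$. Then
$$\mathrm{val}(p_\theta)=\frac34+\frac{\epsilon\|\theta\|_1}{4d}.$$
For $z\in\{0,1\}$, let $\nu_z$ be the law of $p_\theta$ under $\theta\sim\alpha_z^{\otimes d}$, conditioned on $\|\theta\|_1/d$ being within $\zeta/4$ of its mean. Condition (i) holds with $\Delta=\epsilon\zeta/8$. By Chebyshev's inequality, each conditioning removes probability at most $4/(d\zeta^2)$, which is at most $1/16$ for $c\ge c_0$.

To verify (ii), first use the unconditioned priors and $n\le2NW/K$ requests. Each request falls in pair $i$ with probability $1/(2d)$, whatever $\theta$ is. Condition on which requests fall in which pair. The pairs are then independent.

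If pair $i$ receives $n_i$ requests, their signs $\sigma\in\{\pm1\}^{n_i}$ have density
$$\sum_{A\subseteq[n_i]}\epsilon^{|A|}\,\mathbb E\big[\theta_i^{|A|}\big]\prod_{l\in A}\sigma_l$$
with respect to the uniform law. By moment matching, Cauchy–Schwarz and Parseval's identity, the squared TV distance for this pair is at most $\sum_{a>q}\binom{n_i}a\epsilon^{2a}$. Since $\mathbb E\binom{n_i}a\le(n/(2d))^a$ and $n\epsilon^2/(2d)\le1/4$, its expectation is at most $4^{-q}$.

Summing over the pairs bounds the total TV distance by $d2^{-q}\le1/8$. Conditioning the two priors adds at most $1/8$, so (ii) holds. Lemma 4 now gives
$$\mathbb E\,\mathrm{Reg}_W\ge\frac{\sqrt{cKW/N}}{C\log2c}.\tag{10}$$

For part (a), take the larger of (9) and (10), with $W=T$ and with $K=F-r$ in (10). If $c<c_0$, then (9) alone suffices.

For part (b), draw the matrix of part (a) once, for horizon $W=\lfloor T/L\rfloor$, and use it for $L$ periods of length $W$. Between periods, alternate one unspecified column between $U$ and the uniform distribution on $[4c]$. Both have value $1/4$, so Lemma 4 still applies. The policy enters each period with no information about the random columns, and so incurs the bound of part (a) in each. Summing over the periods proves (b). ∎

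## Appendix D: Proof of Theorem III.4

*Upper bound.* On $\mathcal P(L,k)$, we have $\Lambda\le kL$ and $\Lambda_r\le sL$. Choose
$$\gamma=\sqrt{\frac{(c+r)T}{N(F+kL)}},\qquad\eta=\sqrt{\frac{\kappa FT}{sL}}.$$
The regret never exceeds $rT$, so Theorem III.1 gives
$$\mathbb E\,\mathrm{Reg}_T\le3\ell\sqrt{\frac{(c+r)(F+kL)T}{N}}+4\ell\sqrt{\kappa sFLT}+2(F+kL)(m_{\rm p}+1)+1.$$
Since $rk\le sF$, we have $(c+r)(F+kL)/N\le s\Phi$. Also $\kappa FL\le C\ell\Phi$ and $(F+kL)(m_{\rm p}+1)\le C\ell\Phi$. As $\Phi\le T$, the upper bound follows. For $k=1$, this argument used only $\Lambda\le L$, so it covers the larger class too.

*Lower bound.* It suffices to treat each term of (1) separately. Theorem III.2 covers the first term, and Theorem III.3(a) covers the second. If $k<4$ or $c<c_0$, then $ck\le CF\sqrt c$, so the third term is at most $C$ times the first.

Otherwise use construction (10) with $K=\min\{k,F-r\}\ge4k/5$. Take $L$ periods of any integer length $W\in[T/(2L),T/L]$, and redraw the group independently for each period. This sequence is in $\mathcal P(L,k)$, and $W\ge cK/N$. Applying (10) in each period, conditionally on the past, gives expected regret at least $\sqrt{ckLT/N}/(C\log2c)$. ∎

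## Appendix E: Proof of Theorem IV.1

Order the decisions of the $M$ sBSs within each slot, obtaining $MT$ *steps*. A network policy is then a single sBS policy with horizon $MT$. Its regret is $M$ times the average regret.

*Lower bounds.* Apply the constructions for Theorem III.4 with horizon $MT$. We need their changes to fall on slot boundaries. In Appendix B, $\sqrt{FgMT/B}\ge M$, so $W$ can be chosen as a multiple of $M$. In Appendix D, take $W=M\lfloor T/L\rfloor$. Dividing the resulting bound by $M$ gives the first inequality.

A common list policy has the same average regret as a single sBS that uses the average caching vector and sees $MN$ requests per recommendation. Theorem III.2, with $MN$ in place of $N$, gives the claim about such policies.

*Upper bound.* Run Algorithm 1 on the steps, with all parameters tuned for horizon $MT$. At the end of each slot, process its requests in step order. At step $\sigma$, let $\sigma_0$ be the first step of the slot. Use the available quantities $\hat p_{\sigma_0,j}$ and $m_{\sigma_0,j}$, together with the current $G_{\sigma,j}$, which depends only on lists already assigned. Lemmas 1–3 hold for this rule. The delay affects the rest of Appendix A in two places.

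First, consider the bias. Suppose that column $j$ last changed at step $\tau_1\le\sigma_0$. Call the slot *crowded* for $j$ if $j$ is recommended more than $1+n_j(\tau_1,\sigma_0)$ times in it. If the slot is not crowded, then
$$1+n_j(\tau,\sigma)\le2\big(1+n_j(\tau,\sigma_0)\big)\quad\text{for all }\tau\le\tau_1.$$
Inequality (5) at $\sigma_0$ then bounds the bias by
$$2\sqrt{2\kappa G_{\sigma,j}H_{\sigma,j}}\le\kappa G_{\sigma,j}/\eta+2\eta H_{\sigma,j}.$$
So (6) holds with $2\xi_\sigma$ in place of $\xi_\sigma$, plus $1$ for each crowded column. A crowded slot doubles $1+n_j(\tau_1,\cdot)$, so there are at most $2\ell$ of them per column change. They add at most $4M\ell\Lambda$ to the regret.

Second, consider the bonuses. If $m_{\sigma,j}\le2m_{\sigma_0,j}$, then
$$\min\{1,\gamma/m_{\sigma_0,j}\}\le2\min\{1,\gamma/m_{\sigma,j}\}.$$
Otherwise, during this slot a run of $j$ ends, or its count leaves zero, or its count more than doubles. There are at most $3\ell$ such slots per run, and each adds at most $M$ to the sum of bonuses.

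On the event of Lemma 1, the total regret is therefore at most twice the bound (3) for horizon $MT$, plus $CM\ell(F+kL)$. Since $F+kL\le2\Phi$ and $T\ge M\Phi$, the extra term is at most $C\ell\sqrt{\Phi MT}$. The calculation in Appendix D bounds the expected total regret by $C\ell^{3/2}\sqrt{s\Phi MT}$. Dividing by $M$ completes the proof. ∎
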